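# Detecting an Intermittent Change with Many Episodes of Unknown Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intermittent change may return many times, each time too briefly to be detected. We determine how many episodes are needed for reliable detection. The observations are independent, with known nominal and under-change densities. The episode durations are independent with distribution $\pi$, and the gaps between episodes are arbitrary but do not depend on the data. Rules may be randomized and must keep the local conditional probability of false alarm at a small rate $q$ per observation. Up to factors that depend only on the Hellinger affinity of the densities and on the required reliability, the answer is the root $k^*$ of
$$k\sum_\ell \pi_\ell\,\mathsf E_0\min\{1,qk\pi_\ell L_\ell\}=1,$$
where $L_\ell$ is the likelihood ratio of $\ell$ under-change observations. A cumulative sum of clipped likelihood ratios attains this order. If $\pi$ is unknown, an additional factor of order $|\log q|^{1/4}$ is sufficient. It is also necessary, in the worst case over $\pi$, when the likelihood ratio has a finite third moment. For Gaussian episodes of fixed duration, $k^*$ is of order $q^{-1/2}$, whereas CUSUM needs at least $q^{-1+o(1)}$ episodes.

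## 1. Introduction

A loose contact, a glinting space object and a cautious network intruder all produce a signal that comes and goes repeatedly. Two scenarios should be distinguished. In the first, a single episode is long enough to trigger an alarm. In the second, the episodes are too short for that, and evidence has to be collected across gaps of unknown length.

The theory of reliable change detection addresses the first scenario. Sokolov, Spivak, and Tartakovsky (2022) proposed to maximize a conditional detection probability, weighted over the unknown duration, under a bound on the local conditional probability of false alarm. They derived CUSUM, window-limited CUSUM and the finite moving average (FMA) rule from the maximum likelihood principle. They also asked how to keep the loss bounded relative to oracles that know the duration. Other single-episode results are in Guépié, Fillatre, and Nikiforov (2012), Moustakides (2014) and Tartakovsky et al. (2021). The duration required there is about $|\log q|/I$, where $I$ is the Kullback–Leibler number (cf. Lai 1998). Tajer and Heydari (2026) allow several episodes but score each one separately. Baron and Malov (2021) study the detection and estimation of the individual episodes.

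The closest work on the second scenario concerns fixed samples. Ingster (1997), Donoho and Jin (2004), Cai and Wu (2014) and Ditzhaus and Janssen (2018) characterize the detectability of sparse mixtures with independent coordinates. Our equation for $k^*$ is an analogue of the Hellinger criterion of that theory. Kou and Walther (2022) find the first-order detection boundary for Gaussian signals made of blocks of a common length. Square-root laws are also familiar from covert communication (Bash, Goeckel, and Towsley 2013) and from the detection of a small persistent drift (Ramtin, Nain, and Towsley 2025).

We extend the criterion of Sokolov et al. to $k$ episodes and solve the resulting problem up to constant factors. Windows of different lengths overlap, the placement of the episodes is the worst possible, and the alarm must come by the end of the last episode. None of this costs a logarithmic factor. Under the assumptions of Section 2, the contributions are the following.

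1. For every $\pi$, one explicit rule misses a change of $k$ episodes with probability at most $5e^{-ck/k^*}$, for all $k$ (Theorem 1). When $k^*$ and $k/k^*$ exceed a constant, no rule has an exponent of larger order (Theorem 3). No moment conditions are needed.
2. One rule serves all $\pi$ with $O(|\log q|^{1/4}k^*)$ episodes (Theorem 2). Under a third moment condition this factor cannot be reduced (Theorem 4). Thus the many-episode version of the oracle question has a negative answer, and we find the exact order of the loss.
3. Under the same moment condition we evaluate $k^*$ in examples, where Rényi divergences of orders between 1 and 2 replace $I$. When all moments are finite, CUSUM and the window rules with windows of length $q^{-o(1)}$ need nearly the square of the optimal number of short episodes.

Section 2 formulates the problem. Section 3 constructs the rules, and Section 4 proves the lower bounds. Section 5 gives examples and comparisons, and Section 6 concludes.

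## 2. Change detection formulation

### 2.1. The model

Let $g$ and $f$ be the densities of two different distributions, with $f\ll g$. An interval is a set $(t,t+\ell]$ of consecutive integers. A *pattern* $A$ is a union of $k$ intervals, called episodes, of durations $\ell_1,\dots,\ell_k$, separated by gaps of positive length. The first episode is $(\nu,\nu+\ell_1]$.

Under $\mathsf P_A$ the observations $Y_t$ are independent, with density $f$ on $A$ and $g$ elsewhere. Under $\mathsf P_\infty$ they all have density $g$, and under $\mathsf P_0$ they all have density $f$. Put
$$\Lambda_t=\frac{f(Y_t)}{g(Y_t)},\qquad L_J=\prod_{t\in J}\Lambda_t,\qquad L_\ell=L_{(0,\ell]},\qquad \mu(s)=\mathsf E_\infty\Lambda_1^s .$$
The Hellinger affinity is $\rho=\mathsf E_\infty\Lambda_1^{1/2}=\mathsf E_0\Lambda_1^{-1/2}\in(0,1)$. Note that $\Lambda_1$ is stochastically larger under $f$ than under $g$.

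### 2.2. Class of procedures

Stopping times $T\ge1$ may use randomization independent of the data. We work in the class
$$\mathbb C(m,\alpha)=\Big\{T:\ \sup_{n\ge0}\mathsf P_\infty(T\le n+m\mid T>n)\le\alpha\Big\}$$
and set $q=-m^{-1}\log(1-\alpha)$. Every $T$ in the class satisfies
$$\mathsf P_\infty(T>n)\ge(1-\alpha)^{\lceil n/m\rceil}\ge(1-\alpha)e^{-qn}. \tag{1}$$

Unless stated otherwise, $c$, $C$ and $q_0$ are positive constants depending only on $\rho$, and $c,C$ may change from line to line. **Throughout, $\alpha\le1/2$ and $q\le q_0$.** Let $M$ be the least integer with $\rho^M\le q$, so that $M$ is of order $|\log q|$.

### 2.3. Reliable detection of several episodes

For a distribution $\pi$ on the positive integers, we seek to maximize over $\mathbb C(m,\alpha)$ the quantity
$$\mathsf{LPD}_{\pi,k}(T)=\inf_{\nu\ge0}\ \sum_{\ell_1,\dots,\ell_k}\pi_{\ell_1}\cdots\pi_{\ell_k}\ \inf_{\text{gaps}}\ \mathsf P_A(T\le\max A\mid T>\nu). \tag{2}$$
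For $k=1$ this is the criterion of Sokolov et al. (2022). An alarm in a gap counts as a detection. Patterns much longer than $1/q$ can therefore be caught by chance, and the difficulty lies in shorter ones. Section 5.3 imposes an explicit limit on the length of the pattern.

Define
$$\Theta(x)=\sum_{\ell\ge1}x\pi_\ell\,\mathsf E_0\min\{1,qx\pi_\ell L_\ell\},\qquad x>0 .$$
This function is continuous and at most $x$. The ratio $\Theta(x)/x$ is positive and nondecreasing, while $\Theta(x)/x^2$ is nonincreasing. Hence there is a unique *critical number* $k^*=k^*(\pi,q)\ge1$ with $\Theta(k^*)=1$, and
$$k/k^*\ \text{ lies between }\ \Theta(k)\ \text{ and }\ \sqrt{\Theta(k)}. \tag{3}$$

To interpret $k^*$, scatter $k$ episodes over $1/q$ observations. The minimum in $\Theta$ is then roughly the posterior probability of the exact position of an episode. At $k^*$, about one episode can be located.

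## 3. Clipped likelihood ratio-based rules

### 3.1. Overlapping windows

Given weights $w_\ell\ge0$ and an interval $J$ of length $\ell$, write
$$\varphi_J=\min\{1,qw_\ell L_J\},\qquad d_\ell=\mathsf E_0\varphi_J,\qquad \bar\varphi_\ell=\mathsf E_\infty\varphi_J,\qquad \theta_\ell=w_\ell d_\ell .$$
The next lemma is the main tool. It bounds sums of these variables as though the windows did not overlap.

We use Harris's inequality: nondecreasing functions of independent variables are associated, and in particular nonnegatively correlated (Esary, Proschan, and Walkup 1967). Part (iii) adapts the lower-tail argument of Janson (1990) and Riordan and Warnke (2015).

**Lemma 1.** *Suppose that all $\theta_\ell\le1$, and let $C_0=4(1+\rho)^2/(1-\rho)^2$.*

*(i) We have $w_\ell\le4\theta_\ell+2\rho^\ell q^{-1/2}$ and $\bar\varphi_\ell\le\min\{3\sqrt q,\rho d_\ell\}$. If $w_M\ge q$, then $d_M\ge1/4$.*

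*(ii) For any finite family of intervals and real numbers $a_J$,*
$$\mathsf{Var}_\infty\sum_J a_J\varphi_J\le C_0q\sum_Ja_J^2\theta_{|J|}.$$

*(iii) For any finite family of intervals and $\lambda\ge0$,*
$$\mathsf E_\infty\exp\Big\{-\lambda\sum_J(\varphi_J-\bar\varphi_{|J|})\Big\}\le\exp\Big\{\tfrac12\lambda^2C_0q\sum_J\theta_{|J|}\Big\}.$$

*Proof.* For $x>0$ we have $\min\{1,xL_j\}^{-1/2}\le1+(xL_j)^{-1/2}$. Jensen's inequality gives
$$\mathsf E_0\min\{1,xL_j\}\ge\frac{x}{(\sqrt x+\rho^j)^2}\ge\frac14\min\{1,x\rho^{-2j}\}. \tag{4}$$
Taking $x=qw_\ell$ yields the bounds on $w_\ell$ and $d_M$. It follows that $\bar\varphi_\ell\le qw_\ell\le3\sqrt q$. For small $q$, (4) also gives $qw_\ell\le(\sqrt{qw_\ell}+\rho)^2d_\ell\le\rho d_\ell$. This proves (i).

Since $\min\{1,y\}\le\min\{y,\sqrt y\}$, inequality (4) implies
$$\big(\mathsf E_\infty\min\{1,xL_j\}\big)^2\le\min\{x^2,x\rho^{2j}\}\le4\rho^{2j}x\,\mathsf E_0\min\{1,xL_j\}.$$
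Let $J$ and $J'$ intersect, and let $\mathcal G$ be generated by the observations in $J\cap J'$. Apply the last display with $x=qw_{|J|}L_{J\cap J'}$ and $j=|J\setminus J'|$, and take expectations. The factor $L_{J\cap J'}$ changes the measure on $\mathcal G$ to $\mathsf P_0$, so
$$\mathsf E_\infty\big[\mathsf E_\infty(\varphi_J\mid\mathcal G)^2\big]\le4q\rho^{2|J\setminus J'|}\theta_{|J|}.$$
Given $\mathcal G$, the variables $\varphi_J$ and $\varphi_{J'}$ are independent. By the Cauchy–Schwarz inequality,
$$\mathsf E_\infty\varphi_J\varphi_{J'}\le4q\rho^{|J\triangle J'|}\sqrt{\theta_{|J|}\theta_{|J'|}} .$$
Here $|J\triangle J'|$ is the distance between the left endpoints plus the distance between the right endpoints. The sum of $\rho^{|J\triangle J'|}$ over all $J'$ meeting $J$ is thus at most $C_0/4$. Using $2xy\le x^2+y^2$, we obtain
$$\sum_{J\cap J'\ne\emptyset}|a_Ja_{J'}|\,\mathsf E_\infty\varphi_J\varphi_{J'}\le C_0q\sum_Ja_J^2\theta_{|J|}. \tag{5}$$
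The covariances are nonnegative and vanish for disjoint intervals, so (ii) follows.

For (iii), let $\Phi=\sum_J\varphi_J$, and let $\Phi_J$ be the part of this sum over the intervals that meet $J$. The variable $\Psi_J=e^{-\lambda(\Phi-\Phi_J)}$ is nonincreasing in the $\Lambda_t$ and independent of $\varphi_J$. The variable $\varphi_J(1-e^{-\lambda\Phi_J})$ is nondecreasing. By Harris's inequality,
$$\begin{aligned}\mathsf E_\infty[\varphi_Je^{-\lambda\Phi}]&=\bar\varphi_{|J|}\mathsf E_\infty\Psi_J-\mathsf E_\infty[\varphi_J(1-e^{-\lambda\Phi_J})\Psi_J]\\&\ge\mathsf E_\infty[\varphi_Je^{-\lambda\Phi_J}]\,\mathsf E_\infty\Psi_J\ \ge\ \big(\bar\varphi_{|J|}-\lambda\mathsf E_\infty\varphi_J\Phi_J\big)\mathsf E_\infty e^{-\lambda\Phi}.\end{aligned}$$
Summing over $J$ and using (5) bounds the derivative of $\log\mathsf E_\infty e^{-\lambda\Phi}$. Integration in $\lambda$ gives (iii). ∎

### 3.2. Controlling the local probability of false alarm

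Let $\tau$ be a stopping time and $n_0$ an integer such that
$$\mathsf P_\infty(\tau\le n_0)\le\tfrac13\min\{1,qn_0\}. \tag{6}$$
Run $\tau$ afresh on consecutive *cycles* of $n_0$ observations. Let $p_j$ be the $\mathsf P_\infty$-probability of no alarm in the first $j$ steps of this scheme, and let $\zeta=p_{n_0}^{1/n_0}$.

The rule $T(\tau)$ modifies the scheme in two ways.

- It has a quasi-stationary start, an idea due to Pollak (1985). A *phase* $j\in\{0,\dots,n_0-1\}$ is drawn with probability proportional to $\zeta^{-j}p_j$. The first cycle begins with $j$ artificial observations drawn from $\mathsf P_\infty(\cdot\mid\tau>j)$.
- At each step, an independent coin raises an alarm with probability $1-e^{-q/2}$.

**Lemma 2.** *The rule $T=T(\tau)$ belongs to $\mathbb C(m,\alpha)$. Fix the phase, and suppose that $(\nu,\max A]$ meets $K$ cycles. Let $\beta_i$ be the probability that $\tau$ raises no alarm in the $i$th of them at any time up to $\max A$, when the observations are independent with density $f$ on $A$ and $g$ elsewhere. Then*
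$$\mathsf P_A(T>\max A\mid T>\nu,\ \text{phase})\le5e^{-K/2}\beta_1\cdots\beta_K .$$

*Proof.* The sequence $\zeta^{-j}p_j$ has period $n_0$. Therefore
$$\mathsf P_\infty(T>n)=e^{-qn/2}\,\frac{\sum_{j<n_0}\zeta^{-j}p_{j+n}}{\sum_{j<n_0}\zeta^{-j}p_j}=(\zeta e^{-q/2})^n .$$
Since $1-x/3\ge e^{-x/2}$ on $[0,1]$, condition (6) gives $\zeta\ge e^{-q/2}$. Hence $T\in\mathbb C(m,\alpha)$.

Conditioning on $T>\nu$ affects only the first of the $K$ cycles, where it multiplies probabilities by at most $3/2$. The coin is tossed at least $(K-2)n_0$ times during $(\nu,\max A]$. It thus contributes a factor at most $e^{-(K-2)/2}$ whenever $n_0\ge1/q$ or $K\le2$. The bound is asserted, and used, only in these two cases. It follows because $3e/2<5$. ∎

### 3.3. Duration distribution is known

Take $w_\ell=k^*\pi_\ell$ for $\ell<M$ and $w_M=1$. Then each $\theta_\ell\le1$, and $\sum_{\ell\le M}\theta_\ell\le2$. Let $n_0=\lceil1/q\rceil$, $b=\sqrt{12C_0}$, and
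$$S_n=S_{n-1}+\sum_{\ell=1}^{n\wedge M}\big(\varphi_{(n-\ell,n]}-\bar\varphi_\ell\big),\quad S_0=0,\qquad \tau=\inf\{n:S_n\ge b\}. \tag{7}$$
This statistic uses the same likelihood ratios as window-limited CUSUM. It clips and accumulates them instead of taking their maximum.

**Theorem 1.** *The rule $T=T(\tau)$ belongs to $\mathbb C(m,\alpha)$, and for all $k\ge1$,*
$$1-\mathsf{LPD}_{\pi,k}(T)\le5e^{-ck/k^*}.$$

*Proof.* For associated, centered, square-integrable increments, $\mathsf E(\max_{1\le n\le n_0}S_n)^2\le\mathsf{Var}\,S_{n_0}$ (Newman and Wright 1981). Lemma 1(ii) gives $\mathsf{Var}_\infty S_{n_0}\le4C_0$, so (6) holds.

Call the first $\ell\wedge M$ times of an episode of duration $\ell$ its *head*, and give the head the *value* $d_{\ell\wedge M}\le1$. Suppose that the first $n\le n_0$ times of a cycle contain heads of total value $D$. Write $S_n=S'+S''$, where $S'$ consists of the terms indexed by these heads. Put $\lambda=1-\rho$.

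The terms of $S'$ are independent. Since $e^{-\lambda x}\le1-(\lambda-\lambda^2/2)x$ on $[0,1]$ and $\bar\varphi_\ell\le\rho d_\ell$,
$$\mathsf E_Ae^{-\lambda S'}\le\exp\{-(\lambda-\lambda^2/2)D+\lambda\rho D\}=e^{-\lambda^2D/2}.$$
The sum $S''$ is nondecreasing in each $\Lambda_t$. By Lemma 1(iii), $\mathsf E_Ae^{-\lambda S''}\le\mathsf E_\infty e^{-\lambda S''}\le e^{2C_0}$. The Markov and Cauchy–Schwarz inequalities now give
$$\mathsf P_A(S_n<b)\le e^{\lambda b/2}\,\mathsf E_Ae^{-\lambda S_n/2}\le e^{C-cD}. \tag{8}$$

Let $D_A=\sum_id_{\ell_i\wedge M}$. Each boundary between cycles cuts at most one head. Lemma 2 and (8) therefore bound the conditional miss probability by
$$5e^{-K/2}\min\{1,e^{CK-cD_A}\}\le5e^{-cD_A/(2C)},$$
where we took $C\ge1$ and used $\min\{1,y\}\le y^{1/(2C)}$. This bound does not depend on $\nu$, the gaps or the phase.

Finally, let $N$ have distribution $\pi$. Since $d_M\ge1/4$, we have $k^*\mathsf Ed_{N\wedge M}\ge\Theta(k^*)/4=1/4$. Thus $D_A$ is a sum of $k$ independent $[0,1]$-valued variables, each with mean at least $1/(4k^*)$. Averaging the last display over the durations proves the theorem. ∎

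### 3.4. No information on durations

Let $\eta=M^{-1/2}$ and $n_0=\lceil1/q\rceil$. Choose $w_1,\dots,w_M$ so that every $\theta_\ell=\eta$, and define $S_n$ by the recursion in (7). These weights do not involve $\pi$. Since $w_M\ge\eta\ge q$, we still have $d_M\ge1/4$.

We first define a fixed-sample test on one cycle. Consider the three grids $jM+3M\mathbb Z$, $j=0,1,2$, each of which divides the cycle into cells. An interval of length at most $M$ is cut by at most one grid. Hence any two such intervals are both left uncut by some grid.

For a given grid, let $V_i\in\mathbb R^M$ have as its $\ell$th coordinate the sum of $\varphi_J-\bar\varphi_\ell$ over the intervals of length $\ell$ inside the $i$th cell. The test rejects if any of the following occurs:

- **(a)** $\sqrt\eta\,S_{n_0}\ge b$;
- **(b)** $\Pi_j:=\big\langle\sum_{i\le j}V_i,\sum_{i>j}V_i\big\rangle\ge b$ for some grid and some $j$;
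- **(c)** some $3M$ consecutive times contain three disjoint intervals $J$ with $|J|\le M$ and $\varphi_J\ge1/(3M)$.

Statistic (a) responds to evidence spread over many durations, and (b) to durations that recur. We make the test sequential by stochastic curtailment (Lan, Simon, and Halperin 1982):
$$\tau=\inf\{n\le n_0:\ \mathsf P_\infty(\text{reject}\mid Y_1,\dots,Y_n)\ge1/2\}.$$

**Theorem 2.** *For every $\delta>0$ there are $b,C_\delta,q_\delta>0$, depending only on $\delta$ and $\rho$, with the following property. If $q\le q_\delta$, then $T=T(\tau)$ belongs to $\mathbb C(m,\alpha)$, and*
$$\mathsf{LPD}_{\pi,k}(T)\ge1-\delta\quad\text{for all }\pi\text{ and all }k\ge C_\delta|\log q|^{1/4}k^*(\pi,q).$$

*Proof.* **Step 1: false alarms.** By Lemma 1(ii), $\mathsf{Var}_\infty(\sqrt\eta S_{n_0})\le2C_0M\eta^2=2C_0$. For each grid, the $V_i$ are independent and centered, and their covariance matrices satisfy
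$$\textstyle\sum_i\|\Sigma_i\|_{\rm op}\le2C_0\eta. \tag{9}$$
Thus $Q=\sum_{i<i'}\langle V_i,V_{i'}\rangle$ has
$$\textstyle\mathsf E_\infty Q^2=\sum_{i<i'}\operatorname{tr}(\Sigma_i\Sigma_{i'})\le M(2C_0\eta)^2=4C_0^2.$$
Moreover,
$$\Pi_j=Q-\mathsf E_\infty(Q\mid V_i,\,i\le j)-\mathsf E_\infty(Q\mid V_i,\,i>j).$$
The inequalities of Chebyshev and Doob give
$$\mathsf P_\infty\big(\sqrt\eta\,|S_{n_0}|\ge b\ \text{ or some }|\Pi_j|\ge b\big)\le C/b^2. \tag{10}$$
By Lemma 1(i) and independence, event (c) has probability at most $n_0(3M^2)^3(9M\sqrt q)^3$, which tends to zero with $q$. For large $b$ and small $q$ the test has size at most $1/6$. Doob's inequality then gives (6).

After time $\max A$ the observations are nominal. At that time, or at the end of the cycle if it comes first, the conditional probability of rejection is the same under $\mathsf P_A$ and $\mathsf P_\infty$. By Markov's inequality, in the notation of Lemma 2,
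$$\beta_i\le2\,\mathsf P_A(\text{the test accepts on cycle }i). \tag{11}$$

**Step 2: the contribution of the episodes.** Fix $\nu$, the phase, and a choice of gaps for each vector of durations. Draw the durations from $\pi$. Independently for each $t$, couple $\Lambda_t$ with a nominal version that is no larger. Let $\Delta_J\in[0,1]$ be the excess of $\varphi_J$ over its nominal version.

Fix an integer $K_0$ and a number $H\ge1$, and put
$$k'=\big\lceil 8Hk^*M^{1/4}/(1-\rho)\big\rceil.$$
Assume $k\ge3K_0k'$. Divide the first $3K_0k'$ episodes into $K_0$ consecutive triples of groups, with $k'$ episodes per group. For each group, let $B\in\mathbb R^M$ have as its $\ell$th coordinate the sum of $\Delta_J$ over the heads of length $\ell$ in that group.

These vectors are i.i.d. Each is a sum of independent vectors with at most one nonzero coordinate, which lies in $[0,1]$. Hence $\operatorname{Cov}B\preceq\operatorname{diag}(y)$, where $y=\mathsf EB$.

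For $\ell<M$, let $\theta^*_\ell$ be the $\ell$th term of $\Theta(k^*)$, and let $\theta_M^*$ be the sum of the remaining terms. Put $x_\ell=k^*\mathsf P(N\wedge M=\ell)$. Then:

- if $\ell<M$ and $x_\ell\le w_\ell$, we have $\theta^*_\ell\le x_\ell d_\ell$;
- if $\ell<M$ and $x_\ell>w_\ell$, we have $\theta_\ell^*\le x_\ell^2d_\ell/w_\ell=(x_\ell d_\ell)^2/\eta$;
- $\theta_M^*\le x_M\le4x_Md_M$.

Together with $d_\ell-\bar\varphi_\ell\ge(1-\rho)d_\ell$, these bounds give
$$y_\ell\ge\frac{(1-\rho)k'}{4k^*}\min\big\{\theta_\ell^*,\sqrt{\eta\theta_\ell^*}\big\}.$$
Either the $\theta^*_\ell$ not exceeding $\eta$, or those exceeding $\eta$, sum to at least $1/2$. Consequently,
$$\max\{\sqrt\eta\,\|y\|_1,\ \|y\|_2\}\ge H. \tag{12}$$

Call a triple with vectors $B_1,B_2,B_3$ *good* if $\|B_2\|_1>3$ and
$$\sqrt\eta\,\|B_1\|_1>2b\quad\text{or}\quad\langle B_1,B_3\rangle>6(b+b^2).$$
The variable $\|B_i\|_1$ has mean $\|y\|_1$ and variance at most $\|y\|_1$. The inner product has mean $\|y\|_2^2$ and variance at most $2\|y\|_2^3+\|y\|_2^2$. By (12) and Chebyshev's inequality, a triple fails to be good with probability at most some $\epsilon(b,H)$, which tends to zero as $H\to\infty$ for fixed $b$.

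**Step 3: detection.** If $(\nu,\max A]$ meets more than $K_0$ cycles, Lemma 2 bounds the miss probability by $5e^{-K_0/2}$. Otherwise some triple lies inside one cycle. The choice of this triple does not depend on the observations. We claim that, given the durations, the probability that it is good and the test accepts on that cycle is at most $C/b^2$.

Suppose first that fewer than $3M$ times separate its first and third groups. Then the middle group has at most $3M$ heads. If $\|B_2\|_1>3$, at least three of them have $\varphi_J\ge1/(3M)$, and (c) occurs.

Otherwise each grid has a point that separates the first group from the third. Write the two vectors in the corresponding $\Pi_j$ as $\Xi^-+D^-$ and $\Xi^++D^+$. Here $\Xi^\pm$ are the nominal versions, and $D^\pm$ have nonnegative coordinates. Discard the event in (10) for the nominal data.

Acceptance now implies $\sqrt\eta\sum_J\Delta_J\le2b$, where the sum is over the cycle. In particular, $\sqrt\eta\|B_1\|_1\le2b$ and $\sqrt\eta\|D^\pm\|_2\le2b$. Since $\Xi^-$ is independent of $D^+$, (9) gives
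$$\mathsf P\big(\langle\Xi^-,D^+\rangle<-b^2,\ \sqrt\eta\|D^+\|_2\le2b\big)\le8C_0/b^2,$$
and likewise with the two sides exchanged. Outside these events, acceptance implies $\langle D^-,D^+\rangle\le2b+2b^2$ for each grid. Every pair of heads is uncut in some grid, so summing over the grids gives $\langle B_1,B_3\rangle\le6(b+b^2)$. The triple is then not good, which proves the claim.

By Lemma 2 and (11),
$$1-\mathsf{LPD}_{\pi,k}(T)\le5e^{-K_0/2}+C/b^2+10K_0\,\epsilon(b,H).$$
Choose $K_0$, then $b$, then $H$, so that the right side is at most $\delta$. ∎

## 4. Lower bounds

Both lower bounds place the episodes at random. Let $Z_t\ge0$ be a fixed function of $Y_{t+1},\dots,Y_{t+M}$, and let $z>0$ be such that
$$\mathsf E_\infty Z_t=1,\qquad zZ_t\le\sum_{\ell\le M}\pi_\ell L_{(t,t+\ell]} .$$
For $u\in(0,1]$ and an integer $R$, define
$$\bar Z_j=\frac1M\sum_{i=0}^{M-1}Z_{2Mj+i},\qquad \mathcal L=\prod_{j=0}^{R-1}(1-u+u\bar Z_j).$$
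The factors of $\mathcal L$ are i.i.d. with mean one under $\mathsf P_\infty$.

**Lemma 3.** *If $Ru\ge2k$, then every $T\in\mathbb C(m,\alpha)$ satisfies*
$$1-\mathsf{LPD}_{\pi,k}(T)\ge z^k\big(\mathsf E_\infty[\mathcal L;\,T>2MR]-e^{-Ru/8}\big).$$

*Proof.* Independently for each $j<R$, with probability $u$, select one of the times $2Mj,\dots,2Mj+M-1$ uniformly. Call the selected times $t_1<\dots<t_n$. They are more than $M$ apart, and $\mathcal L$ is the average of $\prod_iZ_{t_i}$ over the selection.

Suppose $n\ge k$. In (2), take $\nu=t_1$. Whenever all the durations are at most $M$, place the $i$th episode at $(t_i,t_i+\ell_i]$. Then
$$1-\mathsf{LPD}_{\pi,k}(T)\ge z^k\,\mathsf E_\infty\Big[\prod_{i\le k}Z_{t_i};\,T>t_k+M\Big]\ge z^k\,\mathsf E_\infty\Big[\prod_{i\le n}Z_{t_i};\,T>2MR\Big].$$
The second inequality holds because the added factors have mean one and are independent of everything up to time $t_k+M$. Now average over the selection. Each expectation is at most one, and $\mathsf P(n<k)\le e^{-Ru/8}$ by Chernoff's bound. ∎

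### 4.1. Duration distribution is known

**Theorem 3.** *There is $C$ such that, if $k^*\ge C$, then for every $T\in\mathbb C(m,\alpha)$ and every $k\ge1$,*
$$1-\mathsf{LPD}_{\pi,k}(T)\ge(1-\alpha)^2\exp\{-C(k+\log k^*)/k^*\}. \tag{13}$$

*Proof.* Take $w_\ell=k^*\pi_\ell$ for all $\ell$, so that $\sum_\ell\theta_\ell=1$. Summing the first bound in Lemma 1(i) gives
$$k^*\le Cq^{-1/2},\qquad \mathsf P(N>M)\le5/k^*. \tag{14}$$
Define $z$ and $Z_t$ by $\mathsf E_\infty Z_t=1$ and
$$zZ_t=\frac1{qk^*}\sum_{\ell\le M}\varphi_{(t,t+\ell]}.$$
We have $\bar\varphi_\ell\ge qw_\ell\,\mathsf P_0(qw_\ell L_\ell<1)\ge qw_\ell(1-d_\ell)$, and therefore $z\ge1-6/k^*$. For $k^*\ge12$ this gives $z\ge1/2$ and $z^k\ge e^{-12k/k^*}$.

Let $u=Mqk^*$, which is at most $1/2$ by (14). Put $X=u(\bar Z_0-1)\ge-1/2$. By Lemma 1(ii), $\mathsf E_\infty X^2\le4C_0Mq$, so
$$\mathsf E_\infty\frac1{1+X}=1+\mathsf E_\infty\frac{X^2}{1+X}\le1+8C_0Mq .$$
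Let $C_1=4+8C_0$. The Cauchy–Schwarz inequality and (1) give
$$\mathsf E_\infty[\mathcal L;\,T>2MR]\ge\frac{\mathsf P_\infty(T>2MR)^2}{\mathsf E_\infty\mathcal L^{-1}}\ge(1-\alpha)^2e^{-C_1Ru/k^*}.$$
Let $R$ be the least integer with $Ru\ge2k+16\log k^*$. If $k^*\ge16C_1$, then $e^{-Ru/8}\le e^{-C_1Ru/k^*}/k^*$. Since $\alpha\le1/2$, Lemma 3 gives the lower bound
$$(1-\alpha)^2(1-4/k^*)\exp\{-(12k+C_1Ru)/k^*\},$$
which implies (13). ∎

Theorems 1 and 3 together give the following.

**Corollary 1.** *Let $\mathsf{LPD}^*_{\pi,k}$ be the supremum of (2) over $\mathbb C(m,\alpha)$.*

*(i) For $\beta\in[4/5,1)$, the least $k$ with $\mathsf{LPD}^*_{\pi,k}\ge\beta$ lies between $ck^*$ and $Ck^*|\log(1-\beta)|$.*

*(ii) If $k^*\ge C$ and $k\ge Ck^*$, then $ck/k^*\le-\log(1-\mathsf{LPD}^*_{\pi,k})\le Ck/k^*$.*

*(iii) Let $\alpha\to0$ with $f,g$ fixed and $m,\pi,k$ varying arbitrarily. Then $\mathsf{LPD}^*_{\pi,k}\to0$ if $k/k^*\to0$, and $\mathsf{LPD}^*_{\pi,k}\to1$ if $k/k^*\to\infty$.*

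The lower bound in (i) needs no restriction on $k^*$, because it is trivial when $k^*$ is bounded.

### 4.2. No information on durations

The next proof hides the signal in a sparse random set of durations. This device comes from Gaussian testing (Baraud 2002), where the fourth root of the dimension is also the testing radius of the positive orthant (Wei, Wainwright, and Guntuboyina 2019).

**Theorem 4.** *Suppose $\mu(3)<\infty$. For every $\delta>0$ there are $c_\delta,q_\delta>0$, depending on $\delta,f,g$, with the following property. If $q\le q_\delta$, then for every $T\in\mathbb C(m,\alpha)$ there exist $\pi$ and $k$ such that*
$$k\ge c_\delta|\log q|^{1/4}k^*(\pi,q)\qquad\text{and}\qquad\mathsf{LPD}_{\pi,k}(T)\le\alpha+\delta .$$

*Proof.* Jensen's inequality gives $\mu(3)\ge\mu(2)\ge\rho^{-2}$. Let $j$ be the largest integer with $\mu(3)^{2j^2}\le1/(2\sqrt q)$. Then $j$ is of order $|\log q|^{1/2}$, and $2j^2\le M$.

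For $i=1,\dots,j$, draw $n_i$ independently and uniformly from the interval $(2j(i-1),\,2j(i-1)+j]$. Put
$$w_\ell=q^{-1/2}\mu(2)^{-\ell/2},\qquad \omega=\sum_iw_{n_i},\qquad \pi_{n_i}=w_{n_i}/\omega .$$
Then $q^{-1/4}\le\omega\le Cq^{-1/2}$.

For $a\le\sqrt q$ and $\ell\le2j^2$, the inequality $\min\{1,y\}\ge y-y^2$ gives
$$\mathsf E_0\min\{1,aL_\ell\}\ge a\mu(2)^\ell-a^2\mu(3)^\ell\ge\tfrac12a\mu(2)^\ell.$$
Hence $\Theta(x\omega)\ge jx^2/2$ for $x\le1$, and so $k^*\le\omega\sqrt{2/j}$. For a small fixed $\varepsilon>0$, the number $k=\lfloor\varepsilon\omega\rfloor$ therefore has the required size.

Apply Lemma 3 with
$$z=1,\qquad Z_t=\sum_\ell\pi_\ell L_{(t,t+\ell]},\qquad R=\lceil\varepsilon/(qM)\rceil,\qquad u=2\varepsilon\omega/R.$$
For small $q$ we have $u\le1$. Write $\mathcal L_\pi$ for the resulting product. For intersecting intervals $J,J'$ of lengths $\ell,\ell'$,
$$w_\ell w_{\ell'}\,\mathsf E_\infty L_JL_{J'}=q^{-1}\mu(2)^{-|J\triangle J'|/2}\le q^{-1}\rho^{|J\triangle J'|}.$$
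The number $|J\triangle J'|$ is at least $|\ell-\ell'|$, and also at least the distance between the left endpoints. Summing the display over the positions of $J'$ thus gives at most $Cq^{-1}\rho^{|\ell-\ell'|/2}$. For two draws $\pi,\pi'$ we obtain
$$\mathsf E_\infty\mathcal L_\pi\mathcal L_{\pi'}\le\Big(1+\frac{C\varepsilon^2\Gamma}{R^2Mq}\Big)^R\le e^{C\varepsilon\Gamma},\qquad\Gamma=\sum_{i,i'}\rho^{|n_i-n'_{i'}|/2}.$$
The terms with $i\ne i'$ contribute at most $j^2\rho^{j/2}\le C$. For independent draws, the $j$ diagonal terms are independent, lie in $[0,1]$, and have means at most $C/j$.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\pi$ over the draw. It has mean one, and we have shown that $\mathsf E_\infty\bar{\mathcal L}^2\le1+C\varepsilon$. By (1), for small $q$,
$$\mathsf E_\infty[\bar{\mathcal L};\,T>2MR]\ge(1-\alpha)e^{-3\varepsilon}-\sqrt{C\varepsilon}.$$
Some $\mathcal L_\pi$ satisfies the same inequality. Since $Ru\ge2\varepsilon q^{-1/4}$, Lemma 3 proves the theorem when first $\varepsilon$, and then $q$, are small enough. ∎

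## 5. Examples and comparisons

### 5.1. Evaluating the critical number

**Proposition 1.** *Fix $f,g$ with $\mu(3)<\infty$, and let $\alpha\to0$.*

*(i) If $\pi$ is fixed and $\sigma^2=\sum_\ell\pi_\ell^2\mu(2)^\ell<\infty$, then $k^*\sim1/(\sigma\sqrt q)$.*

*(ii) Let $\pi_\ell=(1-r)r^{\ell-1}$, with $r<1$ fixed and $r^2\mu(2)>1$. Then $k^*$ is of order $q^{-(s-1)/s}$, where $s\in(1,2)$ solves $r^s\mu(s)=1$.*

*(iii) Let there be $k=q^{-\kappa+o(1)}$ episodes, $0<\kappa<1/2$, of common duration $\ell\sim x|\log q|$, where $x>0$. Put*
$$x^*(\kappa)=\max_{1<s\le2}\frac{s-1-s\kappa}{\log\mu(s)} .$$
*If $x<x^*(\kappa)$, then $\mathsf{LPD}^*_{\pi,k}\to0$. If $x>x^*(\kappa)$, a rule that depends on neither $k$ nor $\ell$ has $\mathsf{LPD}_{\pi,k}\to1$.*

*Proof.* By (14), $qk^*\to0$. Part (i) follows by dominated convergence from
$$\Theta(k)=qk^2\sum_\ell\pi_\ell^2\,\mathsf E_0\min\{(qk\pi_\ell)^{-1},L_\ell\}.$$

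For (ii), put $y=qk^*(1-r)/r$ and $y_\ell=yr^\ell L_\ell$. Let $\widetilde{\mathsf E}$ refer to observations with density $(r\Lambda)^sg$. Then
$$1=q^{-1}y^s\sum_\ell\widetilde{\mathsf E}\min\{y_\ell^{1-s},y_\ell^{2-s}\}.$$
Here $\log y_\ell$ is a random walk with finite positive drift, started at $\log y\to-\infty$. By the renewal theorem (Feller 1971, XI.9), the sum stays between two positive constants.

For (iii), Cramér's theorem and Varadhan's lemma (Dembo and Zeitouni 1998, Theorems 2.2.3 and 4.3.1), followed by convex duality, give
$$\ell^{-1}\log\mathsf E_0\min\{1,e^{-v\ell}L_\ell\}\to\min_{1\le s\le2}\{\log\mu(s)-(s-1)v\}.$$
The convergence is locally uniform in $v$, since the left side is 1-Lipschitz. Thus
$$\frac{\log\Theta(k)}{|\log q|}\to\min_{1\le s\le2}\{x\log\mu(s)-(s-1)+s\kappa\},$$
and this limit has the sign of $x-x^*(\kappa)$. Now apply (3), Corollary 1(iii), and Theorem 2 with $\delta\to0$ sufficiently slowly. ∎

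The ratio $\log\mu(s)/(s-1)$ is the Rényi divergence of order $s$. As $\kappa\downarrow0$, $x^*(\kappa)$ tends to the classical value $1/I$. For a Gaussian mean shift,
$$Ix^*(\kappa)=\begin{cases}(1-\sqrt\kappa)^2,&\kappa\le1/4,\\ 1/2-\kappa,&\kappa>1/4,\end{cases}$$
which is the curve of Ingster (1997).

### 5.2. Maximum likelihood rules

CUSUM stops when $L_J$ reaches a threshold for some interval $J$ ending at the current time. Window-limited CUSUM bounds the length of $J$, and FMA fixes it. The modified FMA of Sokolov et al. differs only in its initial thresholds.

**Proposition 2.** *Fix $f,g$ with $\mu(s)<\infty$ for all $s>0$, and let all episodes have a fixed duration $\ell$. Let $T\in\mathbb C(m,\alpha)$ be CUSUM, or one of the window rules above with a window of length $q^{-o(1)}$. If $q\to0$ and $k\le q^{-1+\varepsilon}$ for some $\varepsilon>0$, then $\mathsf{LPD}_{\pi,k}(T)\to0$.*

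*Proof.* Choose an integer $G=q^{-o(1)}$ that is at least $\log^2q$ and at least the window length, if there is one. Let $p$ be the $\mathsf P_\infty$-probability that, at a given time $n\ge G$, an interval of length at most $G$ meets the alarm condition. Then $\mathsf P_\infty(T>jG)\le(1-p)^j$ for all $j$, so (1) forces $p\le qG$.

Take $\nu=G$ and all gaps equal to $G$. By (1), $\mathsf P_\infty(T>\nu)\ge1/3$ for small $q$. Any $G$ consecutive times meet at most one episode. By Hölder's inequality, the $\mathsf P_A$-probability of the event defining $p$ is at most $\mu(s)^{\ell/s}p^{1-1/s}$ for every $s>1$.

For CUSUM we must also consider $|J|>G$. Its threshold eventually exceeds one, because $p\to0$. For small $q$ we have $\mathsf E_AL_J^{1/2}\le\rho^{|J|/2}$, so these intervals contribute $o(q)$ at each time. Altogether,
$$\mathsf{LPD}_{\pi,k}(T)=O\big(kG(qG)^{1-1/s}\big).$$
It remains to take $s>\max\{1,1/\varepsilon\}$. ∎

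By Proposition 1(i), rule (7) needs only order $q^{-1/2}$ episodes in this setting.

### 5.3. Upper bound on the length of the pattern

Let $W$ be an integer with $1/q_0\le W\le1/q$. Define $\mathsf{LPD}^W_{\pi,k}$ by restricting the inner infimum in (2) to patterns with $\max A-\nu\le W$, an empty infimum being one. Write $k_W^*=k^*(\pi,1/W)$.

**Proposition 3.** *If $C(k+\log k_W^*)\le k_W^*$, then (13) holds for $\mathsf{LPD}^W_{\pi,k}$ with $k_W^*$ in place of $k^*$. Conversely, some $T\in\mathbb C(m,\alpha)$ satisfies, for all $k$,*
$$1-\mathsf{LPD}^W_{\pi,k}(T)\le\exp\Big\{C\log\frac e{qW}-\frac{ck}{k_W^*}\Big\}.$$

*Proof.* Inequality (1) remains true with $1/W$ in place of $q$. With this replacement, the proof of Theorem 3 uses only patterns of length at most $2MR\le CW(k+\log k_W^*)/k_W^*$. This proves the first claim.

For the second, construct (7) with $1/W$ in place of $q$, and use cycles of length $W$. Restart $S_n$ whenever it reaches $b$. Raise an alarm at the $j_0$th crossing in a cycle, where $j_0=\lceil\log_3(3/(qW))\rceil$. The false alarm probability in a cycle is at most $3^{-j_0}$, so (6) holds.

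The pattern meets at most two cycles, and one of them contains heads of total value at least $(D_A-1)/2$. Let $U_j$ be the total value of the heads that end during the $j$th run of $S_n$ in that cycle. A restart cuts at most one head. By (8), $\mathsf P_A(U_j>x+2\mid\text{past})\le e^{C-cx}$, so $\mathsf E_A(e^{cU_j/2}\mid\text{past})\le C$.

A miss requires $U_1+\dots+U_{j_0}\ge(D_A-1)/2$, which has probability at most $e^{Cj_0-cD_A}$. Apply Lemma 2 and average over the durations as in Theorem 1. ∎

## 6. Conclusions and discussion

For independent observations with known densities, one explicit equation determines the order of the number of episodes needed for reliable detection. Maximizing the likelihood over a single episode can miss this order by a polynomial factor. Not knowing the duration distribution costs a factor of exact order $|\log q|^{1/4}$ in the worst case, provided that $\mu(3)<\infty$.

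The constants are not sharp and deteriorate as $\rho\to1$. For that reason the results say little about the fine comparison of rules when $k=1$. The rule of Theorem 1 takes $O(|\log q|)$ operations per observation, but that of Theorem 2 requires a conditional rejection probability, for which we give no fast algorithm. The two bounds in Proposition 3 differ by a factor $\log(e/(qW))$, and we have not closed that gap. Dependent observations and unknown under-change densities are not treated here.
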